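\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Guessing Cost: A Short Proof of the Exponent Theorem in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guessing cost is the total price of the guesses made until a random variable is identified. The main theorem of Arslan and Haytaoglu expresses the growth rate of its moments, for independent random variables on finite alphabets, through R\'enyi entropy rates. As printed, that theorem is false. In this study, a corrected form is proved, with an exact formula for real costs that are at least one and multiply along the sequence. The proof slices the outcomes by their cost-to-probability ratio and applies Markov's inequality to each slice. It uses no description of optimal strategies, no reduction to guesswork, and neither H\"older's inequality nor Arikan's converse. We assume that a cost-weighted R\'enyi entropy of some lower order grows subexponentially with the length. This is automatic when the rates in the original theorem are finite for every moment, and an example shows that the assumption cannot be dropped.
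\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{guesser} who wishes to learn a random variable $X$ proposes its possible values one at a time until the right one is reached. Massey \cite{massey} related the mean number of guesses to Shannon's entropy. Arikan \cite{arikan} showed that its $\rho$-th moment is governed by R\'enyi's entropy of order $\alpha=1/(1+\rho)$.

Arslan and Haytaoglu \cite{ah} attach a cost $c(x)\geq 1$ to the guess $x$ and study the accumulated cost $C_{\mathcal G}(X)$ of a strategy $\mathcal G$. They split each outcome $x$ into $\lceil c(x)\rceil$ or $\lfloor c(x)\rfloor$ equally likely parts, which gives random variables $Y$ and $Z$, respectively. For independent $X_1,X_2,\dots$, put
\begin{equation}
E_n\triangleq\frac{1}{n\rho}\ln\min_{\mathcal G}\mathbb E\left[C_{\mathcal G}(X_1,\dots,X_n)^\rho\right]. \label{eq:En}
\end{equation}
Their guessing cost exponent theorem \cite[Theorem 3.3]{ah} assumes that the R\'enyi rates $\mathcal R_\alpha$ exist and asserts, for every $\rho>0$, that
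\begin{equation}
\limsup_{n\to\infty}E_n=\mathcal R_\alpha(\{Y_i\}),\qquad
\liminf_{n\to\infty}E_n=\mathcal R_\alpha(\{Z_i\}),\qquad
\lim_{n\to\infty}E_n=\mathcal R_\alpha(\{X_i\})\ \text{ for integer costs}. \label{eq:printed}
\end{equation}

\subsection{Background and Past Proofs}

The argument in \cite{ah} has several stages. An exchange argument describes optimal strategies. Strategies for $Y$ and $Z$ are induced from those for $X$ and shown to be bijections. Arikan's upper bound is adapted to costs, and his converse, which rests on H\"older's inequality and a harmonic sum, is applied to $Z$. Both bounds are then reworked for sequences. The last stage takes the cost of a word to be the product of the costs of its letters. It also discards a term coming from the harmonic sum, which requires an unstated restriction on the growth of the alphabets and costs.

The closest other work known to us is that of van Erven and Harremo\"es \cite[Section VI]{veh}, where the guessed set is measured by a reference probability measure. They prove the analogue of Arikan's upper bound with a R\'enyi divergence. They also state, without proof, that it is asymptotically tight for i.i.d.\ sequences. Short treatments of the unit-cost converse appear in \cite{sv,kumar}. Arikan's converse argument can itself be run with weights, but its error term then involves the total cost of all outcomes, so the same growth restriction remains. Unit-cost lower bounds that are free of the alphabet size, in terms of entropies of order above $\alpha$, are given in \cite{sv,rioul}.

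\subsection{Motivating Example and Contribution}

Let the $X_i$ be fair bits, and let both letters cost $c$. Every word then costs $c^n$, and under any strategy the number of guesses is uniform on $\{1,\dots,2^n\}$. Hence $E_n\to\ln(2c)$, whereas
\[
\mathcal R_\alpha(\{Y_i\})=\ln(2\lceil c\rceil),\qquad
\mathcal R_\alpha(\{Z_i\})=\ln(2\lfloor c\rfloor),\qquad
\mathcal R_\alpha(\{X_i\})=\ln 2 .
\]
The choice $c=5/2$ refutes the first two equalities in \eqref{eq:printed}, and $c=2$ refutes the third. No other rule for pricing words can rescue the statement, since for $c=2$ it assigns both $\ln4$ and $\ln2$ to one limit.

Therefore \eqref{eq:printed} cannot be proved literally. The bounds in \cite{ah} lead instead to
\[
\mathcal R_\alpha(\{Z_i\})\leq\liminf_{n\to\infty} E_n\leq\limsup_{n\to\infty} E_n\leq\mathcal R_\alpha(\{Y_i\}),
\]
with equality throughout for integer costs. Theorem \ref{thm:main} proves this for product costs, and also determines $E_n$ up to $o(1)$ when the costs are not integers. Its growth condition \eqref{eq:A} is weaker than the one tacitly used in \cite{ah}, and holds automatically if the rates are finite for every $\rho>0$.

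The simplification lies in the converse, which reduces to the single line \eqref{eq:slice} and a tail estimate. Since the resulting bound holds for any random variable with real costs at least one, it is applied to the whole word at once. The upper bound is not new: it is Arikan's argument, in the weighted form of \cite[Lemma 22]{veh} and \cite{ah}. Grouping outcomes of comparable probability is also a familiar device, both in the method of types for guessing \cite{am,gmt} and in information-spectrum slicing \cite{han}. None of these works is needed to check the proofs below.

\subsection{Organization}

Section II fixes the model. Section III states the bounds, the exponent theorem and the limits of its hypothesis. Section IV concludes, and the three appendices contain the proofs.

\subsection{Notation}

Throughout, $\rho>0$ and $\alpha=1/(1+\rho)$, so that $\alpha\rho=1-\alpha$. For $0\leq\gamma<1$, R\'enyi's entropy of $X\sim P$ is $H_\gamma(X)=\frac1{1-\gamma}\ln\sum_xP(x)^\gamma$, the sum being over the support. For an independent sequence, $\mathcal R_\gamma(\{X_i\})=\lim_n\frac1n\sum_{i=1}^nH_\gamma(X_i)$ whenever the limit exists.

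\section{Problem Statement and Guessing Strategy}

Let $X\sim P$ take values in a finite set $\mathcal X$, with real costs $c(x)\geq1$, and write $c(A)=\sum_{x\in A}c(x)$. A strategy is a bijection $\mathcal G:\mathcal X\to\{1,\dots,|\mathcal X|\}$. Its guessing cost and the optimal moment are
\[
C_{\mathcal G}(x)\triangleq\sum_{x':\,\mathcal G(x')\leq\mathcal G(x)}c(x'),\qquad
m\triangleq\min_{\mathcal G}\mathbb E[C_{\mathcal G}(X)^\rho]\geq1 .
\]
Outcomes of probability zero may be guessed last, so we delete them and assume $P>0$. For a sequence in which $X_i$ has costs $c_i$, the word $(x_1,\dots,x_n)$ costs $\prod_ic_i(x_i)$, as in the proof in \cite{ah}.

The converse needs only one property of strategies. For every $\mathcal G$ and $t>0$,
\begin{equation}
c(\{x:C_{\mathcal G}(x)\leq t\})\leq t. \label{eq:budget}
\end{equation}
Indeed, if this set is not empty, it is an initial segment of the guessing order, and its cost is the value of $C_{\mathcal G}$ at its last element. In \cite{veh}, this property serves as the definition of a guessing function.

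\section{Bounds on Moments of the Guessing Cost}

\begin{definition}
Let $r(x)\triangleq c(x)/P(x)\geq1$. For $0\leq\gamma<1$, define
\begin{equation}
S_\gamma\triangleq\sum_xc(x)^{1-\gamma}P(x)^\gamma=\sum_xc(x)\,r(x)^{-\gamma}=\mathbb E[r(X)^{1-\gamma}]\geq1. \label{eq:S}
\end{equation}
The \emph{cost-weighted R\'enyi entropy} is $H^c_\gamma(X)\triangleq\frac1{1-\gamma}\ln S_\gamma$.
\end{definition}

This is the quantity of \cite{veh} up to sign and normalization: $H_\gamma^c(X)=\ln c(\mathcal X)-D_\gamma(P\,\|\,c/c(\mathcal X))$, where $D_\gamma$ is the R\'enyi divergence.

\subsection{Lower and Upper Bounds}

\begin{theorem}\label{thm:one}
Let $X$ take finitely many values, with costs at least one. Let $0\leq\beta<\alpha$ and $K=\lceil(\log_2S_\beta)/(\alpha-\beta)\rceil$. Then $m^\alpha\leq S_\alpha\leq(3K+1)\,m^\alpha$. Equivalently,
\begin{equation}
H_\alpha^c(X)-\frac{\ln(3K+1)}{1-\alpha}\leq\frac1\rho\ln m\leq H_\alpha^c(X). \label{eq:one}
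\end{equation}
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Relation to Guesswork and the Guessing Cost Exponent}

The variables $Y$ and $Z$ are needed only to express the result in the language of \cite{ah}. Since $Y$ has $\lceil c(x)\rceil$ outcomes of probability $P(x)/\lceil c(x)\rceil$ for each $x$, we have $\sum_yP_Y(y)^\gamma=\sum_x\lceil c(x)\rceil^{1-\gamma}P(x)^\gamma$. The same holds for $Z$ with floors. For $c\geq1$ we have $\lfloor c\rfloor\leq c\leq\lceil c\rceil\leq2\lfloor c\rfloor$, and so
\begin{equation}
H_\gamma(Z)\leq H^c_\gamma(X)\leq H_\gamma(Y)\leq H_\gamma(Z)+\ln2,\qquad 0\leq\gamma<1. \label{eq:round}
\end{equation}
The first two inequalities are equalities when the costs are integers.

\begin{theorem}\label{thm:main}
Let $X_1,X_2,\dots$ be independent random variables on finite sets $\mathcal X_i$, with real costs $c_i\geq1$ that multiply along words. Let $\rho>0$, and suppose that
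\begin{equation}
\sum_{i=1}^nH_\beta(Z_i)\leq e^{o(n)}\quad\text{for some }\beta\in[0,\alpha). \label{eq:A}
\end{equation}
Then
\begin{equation}
E_n=\frac1n\sum_{i=1}^nH_\alpha^{c_i}(X_i)+o(1). \label{eq:exact}
\end{equation}
In particular, if the order-$\alpha$ rates of $\{Y_i\}$ and $\{Z_i\}$ exist, then
\begin{equation}
\mathcal R_\alpha(\{Z_i\})\leq\liminf_{n\to\infty}E_n\leq\limsup_{n\to\infty}E_n\leq\mathcal R_\alpha(\{Y_i\}). \label{eq:sandwich}
\end{equation}
If moreover the costs are integers, then
\begin{equation}
\lim_{n\to\infty}E_n=\mathcal R_\alpha(\{Y_i\})=\mathcal R_\alpha(\{Z_i\})=\lim_{n\to\infty}\frac1n\sum_{i=1}^nH_\alpha^{c_i}(X_i). \label{eq:integer}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Condition \eqref{eq:A} holds in each of the following cases.
\begin{enumerate}
\item The rate of $\{Y_i\}$ or of $\{Z_i\}$ is finite at some order $\beta<\alpha$. The sum in \eqref{eq:A} is then $O(n)$. Thus, if the rates in \eqref{eq:printed} are finite for every $\rho>0$, the theorem holds for every $\rho>0$ with no further restriction on alphabets or costs.
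\item $\ln\big(1+\ln\prod_{i\leq n}\sum_x\lfloor c_i(x)\rfloor\big)=o(n)$. This is \eqref{eq:A} with $\beta=0$, and it is exactly what the last stage of the proof in \cite{ah} uses. It covers bounded alphabets with bounded costs.
\end{enumerate}
\end{remark}

\begin{remark}
By \eqref{eq:integer}, under the hypotheses of the theorem the third formula in \eqref{eq:printed} becomes true once the rate of $\{X_i\}$ is weighted by the costs. For i.i.d.\ letters with a common cost function, \eqref{eq:exact} gives $\lim E_n=H_\alpha^c(X_1)$. This is strictly increasing in each cost. In that case, the first two formulas in \eqref{eq:printed} therefore hold exactly when all costs are integers, and the unweighted third holds exactly when all costs equal one.
\end{remark}

Existence of the rates at the single order $\alpha$ is not enough for the conclusion. In fact, $o(n)$ cannot be replaced by $O(n)$ in \eqref{eq:A}.

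\begin{proposition}\label{prop:sharp}
For every $\rho>0$ there are independent binary $X_i$ with positive integer costs, multiplied along words, such that $\sum_{i\leq n}H_0(Z_i)\leq2^n$ and
\[
\lim_{n\to\infty}E_n=\frac{\ln2}{\rho}<\frac{(1+\rho)\ln2}{\rho}=\mathcal R_\alpha(\{Y_i\})=\mathcal R_\alpha(\{Z_i\}).
\]
\end{proposition}

\begin{proof}
See Appendix C.
\end{proof}

\section{Conclusions and Future Work}

For independent letters with product costs, and under condition \eqref{eq:A}, the guessing cost exponent is given by the average cost-weighted R\'enyi entropy. The reason is that every dyadic slice of the ratio $c/P$ contributes at most $3m^\alpha$ to $S_\alpha$, and only subexponentially many slices matter. Theorem \ref{thm:one} involves no product structure, so it also applies to dependent letters and to other word costs that are at least one. Evaluating $S_\alpha$ for such models, including the data repair protocols of \cite{ah}, is a natural next step.

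\appendices

\section{Proof of Theorem \ref{thm:one}}

\emph{Upper bound on $m$.} Let $\mathcal G$ guess in order of non-decreasing $r$. Then
\[
C_{\mathcal G}(x)\leq\sum_{x':\,r(x')\leq r(x)}c(x')\leq\sum_{x'}c(x')\left(\frac{r(x)}{r(x')}\right)^{\alpha}=S_\alpha\,r(x)^\alpha .
\]
Since $\alpha\rho=1-\alpha$, \eqref{eq:S} gives $m\leq S_\alpha^\rho\,\mathbb E[r(X)^{1-\alpha}]=S_\alpha^{1+\rho}$, that is, $m^\alpha\leq S_\alpha$.

\emph{Lower bound on $m$.} Now let $\mathcal G$ attain $m$. For an integer $k\geq0$, put
\[
A_k=\{x:2^k\leq r(x)<2^{k+1}\},\qquad t=(2^km)^\alpha .
\]
By \eqref{eq:budget}, the elements of $A_k$ with $C_{\mathcal G}(x)\leq t$ cost at most $t$ in total. For the others we use $c(x)\leq2^{k+1}P(x)$. Markov's inequality and $2^km=t^{1+\rho}$ then give
\begin{equation}
c(A_k)\leq t+2^{k+1}\Pr\{C_{\mathcal G}(X)>t\}\leq t+2^{k+1}m\,t^{-\rho}=3t. \label{eq:slice}
\end{equation}
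So $A_k$ contributes at most $2^{-k\alpha}\cdot3t=3m^\alpha$ to $S_\alpha=\sum_xc(x)r(x)^{-\alpha}$.

The outcomes outside $A_0,\dots,A_{K-1}$ have $r(x)\geq2^K$. By the choice of $K$, they contribute
\[
\sum_{x:\,r(x)\geq2^K}c(x)\,r(x)^{-\alpha}\leq2^{-K(\alpha-\beta)}S_\beta\leq1\leq m^\alpha .
\]
Adding the contributions gives $S_\alpha\leq(3K+1)m^\alpha$. Taking logarithms in both bounds and dividing by $1-\alpha=\alpha\rho$ yields \eqref{eq:one}. \qed

\section{Proof of Theorem \ref{thm:main}}

Apply Theorem \ref{thm:one} to the word $(X_1,\dots,X_n)$. Its probabilities and costs are both products, so $S_\gamma$ factorizes, and the weighted entropy of the word is $\sum_{i\leq n}H_\gamma^{c_i}(X_i)$. By \eqref{eq:round} and \eqref{eq:A},
\[
\ln S_\beta\leq n\ln2+\sum_{i=1}^nH_\beta(Z_i)\leq e^{o(n)},
\]
so $\ln(3K+1)=o(n)$. Dividing \eqref{eq:one} by $n$ gives \eqref{eq:exact}. Then \eqref{eq:round} with $\gamma=\alpha$ gives \eqref{eq:sandwich}, and its equality case gives \eqref{eq:integer}. \qed

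\section{Proof of Proposition \ref{prop:sharp}}

Let $c_i(0)=1$ and $c_i(1)=2^{2^{i-1}}$. Let $\Pr\{X_i=x\}=c_i(x)^{-\rho}/d_i$, where $d_i=1+2^{-\rho2^{i-1}}$. The products $D_n=d_1\cdots d_n\geq1$ are bounded. A word $w$ of length $n$ has probability $c(w)^{-\rho}/D_n$, so for the random word $W=(X_1,\dots,X_n)$,
\[
\mathbb E[c(W)^\rho]=2^n/D_n,\qquad S_\alpha=2^n/D_n^\alpha .
\]
As the costs are integers, the second identity shows that both rates equal $(\ln2)/(1-\alpha)=(1+\rho)(\ln2)/\rho$.

By uniqueness of binary expansions, the word costs are $2^j$ for $0\leq j<2^n$, each occurring once. Guessing in order of increasing cost therefore gives $C_{\mathcal G}(w)<2c(w)$, while every strategy has $C_{\mathcal G}(w)\geq c(w)$. Hence $2^n/D_n\leq m\leq2^{n+\rho}/D_n$, and $E_n\to(\ln2)/\rho$. Finally, $\sum_{i\leq n}H_0(Z_i)$ is the logarithm of the total cost of all words, which is $\ln(2^{2^n}-1)\leq2^n$. \qed

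\end{document}
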